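# Worst-Case Size Distortion of the Jackknife K-Test for Instrumental Variables Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife K-test of Navjeevan (2023) is designed to control size for any number and strength of instruments once a conditional slope has been estimated. I determine how accurate it can be under that paper's balanced-design condition. With three or more endogenous variables the stated chi-squared limit is false: in a Gaussian, homoskedastic example that meets all of the paper's assumptions, its ridge and LASSO implementation rejects a true null with probability tending to one. With fewer endogenous variables, suppose the errors are nondegenerate with exponential-type tails and the slope used is nonrandom with root mean squared error at most $\gamma$. The worst-case Kolmogorov distance between the null distribution and its chi-squared approximation is then of order $n^{-1/2}+\gamma^2\log(1/\gamma)$ for one endogenous variable and $n^{-1/2}+\gamma$ for two, up to an arbitrarily small loss in the exponent of $n$. A stronger eigenvalue condition on the hat matrix restores validity for any fixed number of endogenous variables.

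**Keywords:** Instrumental Variables, Weak Identification, Neyman Orthogonality, Gaussian Approximation

**JEL Codes:** C12, C26, C55

## 1. Introduction

Tests that are robust to weak instruments have mostly been developed either for few instruments (Kleibergen, 2002, 2005) or for a diverging number of them (Mikusheva and Sun, 2022; Crudu, Mellace and Sándor, 2026). Navjeevan (2023) proposes one statistic for both regimes, and for instrument sets much larger than the sample. His jackknife K-statistic removes the structural error from the endogenous variables using an estimated conditional slope, and then builds a leave-one-out linear first stage from what remains.

That paper makes three claims about size. The statistic has a chi-squared limit for any fixed number $p$ of endogenous variables. When $p=1$ and the slope is known, the approximation error is $O(n^{-2/13})$ on bounded sets. And error in the slope is negligible, because the score is Neyman orthogonal in the sense of Chernozhukov et al. (2018). I ask how far each claim can be taken.

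Let $\gamma$ be the root mean squared error of a slope that is fixed or comes from an independent sample. Under the original design condition, with nondegenerate errors that have exponential-type tails, the answer is as follows. The upper bounds lose an arbitrarily small amount in the exponent of $n$, and the lower bounds lose nothing.

| Endogenous variables | Worst-case distance from the $\chi^2_p$ law |
|---|---|
| $p=1$ | $n^{-1/2}+\gamma^2\log(1/\gamma)$ |
| $p=2$ | $n^{-1/2}+\gamma$ |
| $p\ge3$ | does not vanish |

The last row contradicts Theorem 5.3 of Navjeevan (2023). My example uses his ridge penalty and his LASSO estimator, computed on the full sample, and its rejection probability tends to one. The middle row shows a limit of orthogonality. The score has mean zero for *every* nonrandom slope, so one would expect a distortion of order $\gamma^2$. Under weak identification it is of order $\gamma$.

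The three rows have a common explanation. If the hat matrix has $k\ge p$ effective instruments, the smallest singular value of the scaled first stage can fall below $x$ with probability of order $x^{k-p+1}$. On that event the slope error moves the standardized score by about $\gamma/x$. The resulting distortion is $\gamma$ when $k=p$, $\gamma^2\log(1/\gamma)$ when $k=p+1$, and $\gamma^2$ when $k\ge p+2$. The original condition guarantees only $k=2$. Kinal (1980) found a similar dependence on overidentification for the moments of two-stage least squares. With a fixed number of moments, Andrews and Guggenberger (2017) restrict the parameter space to establish the size of Kleibergen's test with several parameters. Neither paper treats a jackknife first stage or an estimated slope.

The matching upper bounds need a Gaussian approximation that stays accurate when the denominator is nearly singular. The bounds for quadratic forms and polynomials of Götze and Tikhomirov (1999), Mossel, O'Donnell and Oleszkiewicz (2010), and Nourdin, Peccati and Reinert (2010) do not supply this. Near zero, an error in the denominator becomes a much larger error in its square root, so I approximate the square root directly. The argument combines the interpolation used by Chernozhukov, Chetverikov and Kato (2013), a spectral splitting as in regularity lemmas for Gaussian polynomials (De and Servedio, 2014; Jones, 2026), and Malliavin's integration by parts (Nualart, 2006).

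Section 2 sets out the model and assumptions, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix. Numbered references to Navjeevan (2023) follow its December 2024 revision.

**Notation.** I write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the Euclidean, operator, Frobenius and $L^q$ norms. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. The vector $e_i$ is the $i$th unit vector, $\mathbb E_n$ is a sample average, and $F_p$ is the $\chi^2_p$ distribution function. Positive constants $C$ and $c'$ may change between uses and never depend on $n$ or $\gamma$.

## 2. Model and Setup

The data are independent across $i$ and satisfy
$$y_i=x_i'\beta+\varepsilon_i,\qquad x_i=\Pi_i+v_i,$$
where $x_i\in\mathbb R^p$ and $(\varepsilon_i,v_i)$ has mean zero. The instrument matrix $z\in\mathbb R^{n\times d_z}$ is nonrandom, $p$ is fixed, and there are no controls. The null hypothesis $\beta=\beta_0$ holds throughout, so $\varepsilon_i$ is observed. The conditional slope is $\rho_i=\operatorname{Cov}(\varepsilon_i,x_i)/\operatorname{Var}(\varepsilon_i)$.

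### 2.1. Test Statistic

Given a working slope $\tilde\rho_i$ and a nonrandom hat matrix $H\ne0$ with zero diagonal, let $\widehat\Pi_i=\sum_jh_{ij}(x_j-\tilde\rho_j\varepsilon_j)$ and
$$\mathrm{JK}=\Big(\sum_i\varepsilon_i\widehat\Pi_i\Big)'\Big(\sum_i\varepsilon_i^2\widehat\Pi_i\widehat\Pi_i'\Big)^{-1}\Big(\sum_i\varepsilon_i\widehat\Pi_i\Big).$$
The statistic is set to zero if the middle matrix is singular.

Navjeevan recommends taking $H$ from a leave-one-out ridge regression, with the smallest penalty $\lambda^\star$ for which the full-sample smoother has trace at most $n/5$. He estimates the $\ell$th slope by $b(z_i)'\hat\phi_\ell$, where $b$ is a basis and
$$\hat\phi_\ell\in\arg\min_\phi\ \mathbb E_n[(x_{i\ell}-\varepsilon_ib(z_i)'\phi)^2]+\lambda\sum_l|\phi_l|.\tag{1}$$
Let $\widehat\Pi^I$ be the first stage built from the true slope, and let $s_\ell^{-2}=\max_i\mathbb E(\widehat\Pi^I_{i\ell})^2$. He measures estimation error by
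$$\Delta_N=\max_\ell\sqrt n\,s_\ell\big|\mathbb E_n[\varepsilon_i(\widehat\Pi_{i\ell}-\widehat\Pi^I_{i\ell})]\big|,\qquad \Delta_D=\max_\ell s_\ell^2\,\mathbb E_n[\varepsilon_i^2(\widehat\Pi_{i\ell}-\widehat\Pi^I_{i\ell})^2].$$

### 2.2. Assumptions

For a nonrandom working slope put $u_i=v_i-\tilde\rho_i\varepsilon_i$ and $w_i=(\varepsilon_i,u_i')'$, and compute $s_\ell$ with $\widehat\Pi$ in place of $\widehat\Pi^I$. Fix a constant $c>1$ and an integer $k\ge1$.

**Assumption 1 (Errors).** For each $i$, $\lambda_{\min}(\operatorname{Var}w_i)\ge c^{-1}$ and $\mathbb E\exp(|w_i|^{1/c})\le c$.

**Assumption 2 (Balanced Design with $k$ Effective Instruments).**

1. The matrix with entries $s_\ell s_{\ell'}n^{-1}\sum_i\mathbb E[\widehat\Pi_{i\ell}\widehat\Pi_{i\ell'}]$ has smallest eigenvalue at least $c^{-1}$.
2. For all $i$ and $\ell$, $s_\ell^2\sum_jh_{ji}^2\le c$.
3. $\sum_{j\ge k}\lambda_j(HH')\ge c^{-1}\sum_{j\ge1}\lambda_j(HH')$.

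The first two parts are those of Navjeevan's Assumption 5.1. His third part is $\sum_{j\ge2}\lambda_j^2\ge c^{-1}\sum_{j\ge1}\lambda_j^2$. It gives $\sum_{j\ge2}\lambda_j\ge\lambda_1/c$, and hence the third part above with $k=2$ and constant $c+1$. Every example below with $k\ge2$ satisfies his version too.

Let $\mathcal M_n(\gamma)$ collect all null models, hat matrices and nonrandom working slopes that satisfy both assumptions and $\mathbb E_n|\tilde\rho_i-\rho_i|^2\le\gamma^2$. The worst-case size distortion over all nominal levels is
$$\mathcal K_n(\gamma)=\sup_{\mathcal M_n(\gamma)}\ \sup_{a\in\mathbb R}\big|\Pr(\mathrm{JK}\le a)-F_p(a)\big|.$$

## 3. Worst-Case Behavior of the Test Statistic

Several examples divide $n=km$ observations into $k$ groups of size $m$. Let $P$ be the projection on the group indicators. Up to scale, $P-m^{-1}I$ is the hat matrix of leave-one-out group means.

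### 3.1. Failure with Three Endogenous Variables

**Theorem 1 (Asymptotic Size One).** *Fix $p>k\ge2$ and let $n=km\to\infty$. Suppose that:*

1. *$\|t_nzz'-I-mP\|=o(1/n)$ for some scalars $t_n>0$;*
2. *$x_i=\Pi_i+\varepsilon_i\mathbf 1+\zeta_i$ with $(\varepsilon_i,\zeta_i')'\sim N(0,I_{p+1})$, the entries of $\Pi$ are bounded, and $\|P\Pi\|=O(1)$;*
3. *the basis consists of the constant and at most polynomially many uniformly bounded terms with zero sample mean;*
4. *$C_0\sqrt{\log n/n}\le\lambda=o(\log^{-2}n)$ for a sufficiently large constant $C_0$.*

*Use the leave-one-out ridge first stage with penalty $\lambda^\star$ and the LASSO slope (1). Then Assumptions 5.1–5.4 of Navjeevan (2023) and the moment conditions of his Theorem 5.3 hold, but $\mathrm{JK}\to_p\infty$ under the null.*

The first condition describes instruments with $k$ common factors. It holds exactly if $z$ consists of $I_n$ and the group indicators. It also holds in probability if $d_z\ge n^5$ and each instrument is a group-level random sign plus an individual one, all independent. In that case $\mathbb E\|zz'/d_z-I-mP\|_F^2=O(n^{-3})$. The second condition allows $\Pi'\Pi/n$ to have a nonsingular limit, so the true first stage can be strong.

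Because $k<p$, some combination of the fitted values cancels the $k$ large components of $H$. What remains is essentially the diagonal $-m^{-1}I$ that the jackknife subtracted. In that direction each observation is its own instrument and orthogonality is lost, so the shrinkage bias of the LASSO is multiplied by $\sqrt n$.

**Remark 1.** Appendix F of Navjeevan (2023) infers that the smallest eigenvalue of a random matrix $D$ stays away from zero because $a'Da$ does so for each fixed unit vector $a$. This step fails. If $G$ is a $2\times3$ standard Gaussian matrix, $G'G$ has the second property and is always singular.

### 3.2. Lower Bounds

For $\gamma\in[0,1/2]$ define
$$\omega_0(\gamma)=\gamma,\qquad\omega_1(\gamma)=\gamma^2\log(1/\gamma),\qquad\omega_j(\gamma)=\gamma^2\quad(j\ge2),$$
with $\omega_1(0)=0$.

**Theorem 2 (Lower Bounds).** *Fix $k\ge p\ge1$ and $\alpha\in(0,1)$, and let $c$ be large enough in terms of $p$ and $k$. There are positive constants $c_1,C_1,\gamma_0$ such that the following hold for all large $n$.*

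*(i) For each $\gamma\le\gamma_0$, some element of $\mathcal M_n(\gamma)$ has*
$$\Pr(\mathrm{JK}>\chi^2_{p,1-\alpha})\ge\alpha+c_1\omega_{k-p}(\gamma)-C_1n^{-1/2}.$$

*(ii) If $p=1$ or $k=p$, then $\mathcal K_n(0)\ge c_1n^{-1/2}$.*

*(iii) Let $H=P-m^{-1}I$ and $\Pi=0$. Let the $w_i$ be identically distributed with any law satisfying Assumption 1, and let the multiple correlation between $\varepsilon_i$ and $u_i$ be $\varrho\le\gamma_0/2$. For every $\theta>0$,*
$$\Pr(\mathrm{JK}>\chi^2_{p,1-\alpha})\ge\alpha+c_1\omega_{k-p}(\varrho)-C_\theta n^{-1/2+\theta}.$$

Part (iii) shows that the overrejection does not depend on a specially chosen error distribution. It occurs with ordinary leave-one-out means and Gaussian errors.

### 3.3. Matching Upper Bounds

**Theorem 3 (Upper Bounds).** *Let $k\ge p$ and $\theta>0$. There is a constant $C$, depending only on $(c,p,k,\theta)$, with the following properties.*

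*(i) For all $\gamma\in[0,1/2]$, $\ \mathcal K_n(\gamma)\le C\{n^{-1/2+\theta}+\omega_{k-p}(\gamma)\}$.*

*(ii) Suppose Assumptions 1 and 2 hold at the true slope, and $\mathrm{JK}$ uses any estimate of the slope. For all $t\in(0,1/2]$,*
$$\sup_a|\Pr(\mathrm{JK}\le a)-F_p(a)|\le C\{n^{-1/2+\theta}+t\log(1/t)\}+\Pr(\Delta_N+\Delta_D^{1/2}>t).$$

Since $\mathcal K_n$ is nondecreasing, Theorems 2 and 3 give, whenever $p=1$ or $k=p$,
$$c'\{n^{-1/2}+\omega_{k-p}(\gamma)\}\le\mathcal K_n(\gamma)\le C\{n^{-1/2+\theta}+\omega_{k-p}(\gamma)\}.$$
Setting $k=2$ yields the first two rows of the table. Part (ii) repairs the null limit in Navjeevan's Theorem 5.3: it suffices to require $k\ge p$, which can be checked from the eigenvalues of $HH'$. By Theorem 1, $k=p-1$ does not suffice when $p\ge3$.

**Remark 2.** For $p=1$, Assumption 1 is stronger than the six moments under which Navjeevan obtains $n^{-2/13}$. I do not know whether the factor $n^\theta$ can be removed. When $k>p\ge2$, I show that the term in $\gamma$ is sharp once it dominates, but not that the term in $n$ is. Finally, the lower bounds concern the worst slope error of a given magnitude, and an estimator tailored to $H$ might avoid the harmful directions.

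## 4. Conclusion

The accuracy of the jackknife K-test depends on the number of effective instruments in the hat matrix, which can be small even when $d_z$ is far larger than $n$. With fewer effective instruments than endogenous variables, its size can tend to one. With equally many, the test is valid but responds to slope error at first order. The quadratic response that orthogonality suggests is guaranteed only with two more. I have treated only the null distribution, and leave local alternatives open.

## References

Andrews, D. W. K. and P. Guggenberger (2017). Asymptotic size of Kleibergen's LM and conditional LR tests for moment condition models. *Econometric Theory* 33.

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory of Probability and Its Applications* 49.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

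Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41.

Crudu, F., G. Mellace and Z. Sándor (2026). Jackknife instrumental variable inference. arXiv:2604.15437.

De, A. and R. Servedio (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*.

Götze, F. and A. Tikhomirov (1999). Asymptotic distribution of quadratic forms. *Annals of Probability* 27.

Jones, C. (2026). Regularity lemma for Gaussian polynomials. arXiv:2610.16180.

Kinal, T. (1980). The existence of moments of k-class estimators. *Econometrica* 48.

Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. *Econometrica* 70.

Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. *Econometrica* 73.

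Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89.

Mossel, E., R. O'Donnell and K. Oleszkiewicz (2010). Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics* 171.

Navjeevan, M. (2023). An identification- and dimensionality-robust test for instrumental variables models. arXiv:2311.14892.

Nourdin, I., G. Peccati and G. Reinert (2010). Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. *Annals of Probability* 38.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

---

## Appendix A. Proof of Theorem 1

Throughout the appendices, $\mathcal E=\operatorname{diag}(\varepsilon_i)$, and $\Xi$ is the $n\times k$ matrix of group indicators divided by $\sqrt m$, so that $P=\Xi\Xi'$.

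*Step 1: The hat matrix.* Put $\bar\lambda=t_n\lambda^\star$. The ridge smoother is $\Sigma=I-\bar\lambda(t_nzz'+\bar\lambda I)^{-1}$. Its trace is $n/5$, and all but $k$ eigenvalues of $t_nzz'$ are $1+o(1)$, so $\bar\lambda\to4$. The resolvent identity gives $\|\Sigma-a_nI-b_nP\|=o(1/n)$, with $a_n\to1/5$ and $b_n\to4/5$. The leave-one-out weights are $h_{ij}=\Sigma_{ij}/(1-\Sigma_{ii})$ for $i\ne j$. Hence, up to a scalar that tends to one,
$$H=P+B,\qquad\|B+m^{-1}I\|=o(1/n).$$

It follows that $H$ is invertible, its rows and columns have norm $m^{-1/2}(1+o(1))$, and the entries of $H\Pi$ are $O(n^{-1/2})$. Thus $s_\ell^2\asymp n$. Also, $k$ eigenvalues of $HH'$ tend to one and the rest are $O(n^{-2})$. Since $\mathbb E[\widehat\Pi^{I\prime}\widehat\Pi^I]\succeq\|H\|_F^2I$, these facts verify Assumption 5.1. Assumptions 5.3 and 5.4(v) then hold under the null, and the moment conditions hold by normality.

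*Step 2: The LASSO.* The true slope is $\mathbf 1$. Let $R$ have rows $r_i'=(\Pi_i+\zeta_i)'$ and put
$$\delta_\ell=\frac{\lambda/2-\mathbb E_n[\varepsilon_ir_{i\ell}]}{\mathbb E_n[\varepsilon_i^2]}=\frac\lambda2(1+o_p(1)).$$
When $\delta_\ell<1$, the vector $(1-\delta_\ell)e_1$ satisfies the first-order condition of (1) for the constant term. For any other term $b_l$, the derivative of the loss is
$$-2\mathbb E_n[b_l\varepsilon_ir_{i\ell}]-2\delta_\ell\mathbb E_n[b_l(\varepsilon_i^2-1)].$$
By Bernstein's inequality and a union bound, all of these are strictly smaller than $\lambda$ in absolute value with probability tending to one. On that event $(1-\delta_\ell)e_1$ is the unique solution, so $\widehat\Pi=H\widehat R$ with $\widehat R=R+\varepsilon\delta'$. This verifies Assumption 5.4. It also gives $\Delta_N=O_p(\lambda)$ and $\Delta_D=O_p(\lambda^2)$, which is Assumption 5.2.

*Step 3: Divergence.* We have $\Xi'\widehat R=\Xi'\Pi+G+o_p(1)$, where $G$ is a $k\times p$ standard Gaussian matrix. Let $a$ be the projection of $\mathbf 1$ on the kernel of $\Xi'\widehat R$. Since $k<p$, any fixed translate of $G$ almost surely has rank $k$ and a row space that omits $\mathbf 1$. Passing to subsequences along which $\Xi'\Pi$ converges shows that $1/|a|=O_p(1)$. Moreover $\delta'a=(\lambda/2)(|a|^2+o_p(1))$.

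By the choice of $a$, $\widehat\Pi a=B\widehat Ra$. Now $\|B\|_F+\|B\Pi\|_F=O(n^{-1/2})$. Computing second moments shows that $\varepsilon'BR$, $\|\mathcal EBR\|$ and $|\mathcal EB\varepsilon|$ are all $O_p(n^{-1/2})$, while $\varepsilon'B\varepsilon\to_p-k$. Therefore
$$\varepsilon'\widehat\Pi a=-\tfrac12k\lambda\,(|a|^2+o_p(1)),\qquad|\mathcal E\widehat\Pi a|=O_p(n^{-1/2}).$$
Almost surely $[R,\varepsilon]$ has full column rank, and then so does $\mathcal EH\widehat R$. Hence
$$\mathrm{JK}\ge(\varepsilon'\widehat\Pi a)^2/|\mathcal E\widehat\Pi a|^2,$$
which diverges because $n\lambda^2\to\infty$. ∎

## Appendix B. Proof of Theorem 2

I use the following result of Bentkus (2005). If $\xi_i\in\mathbb R^p$ are independent and centered and their sum has covariance $I$, then its law differs from $N(0,I)$ by at most $C_p\sum_i\mathbb E|\xi_i|^3$ on every convex set.

Observations left over after forming groups receive zero rows and columns in $H$, so divisibility of $n$ is immaterial. In the examples for parts (i) and (ii), $u_i\sim N(0,I_p)$, $\varepsilon_i\in\{-1,1\}$, $x_i=\Pi_i+u_i$ and $\tilde\rho_i=0$. Let $U$ have rows $u_i'$.

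### B.1. Part (i)

Take $H=P-m^{-1}I$ and $\Pi=0$. Let $\mathbb E[\varepsilon_i\mid u_i]=\gamma\psi_i$, where $\psi_i=\operatorname{sign}(u_{i1})$. The slope error is $\mu\gamma$, where $\mu=\sqrt{2/\pi}$. All rows and columns of $H$ have the same norm, and $HH'$ has $k$ eigenvalues $(1-1/m)^2$ with the others equal to $m^{-2}$. The model therefore lies in $\mathcal M_n(\gamma)$.

Let the columns of $O$ be an orthonormal basis for those of $HU$, so that $\mathrm{JK}=|O'\varepsilon|^2$. Given $U$, the vector $O'\varepsilon$ has mean $\gamma O'\psi$ and covariance $(1-\gamma^2)I$.

The range of $HU$ lies in the sum of the ranges of $P$ and $(I-P)U$. The latter is a uniformly distributed $p$-dimensional subspace of the range of $I-P$. Thus the rows of $O$ satisfy $\mathbb E|O_i|^4\le Cn^{-2}$. Put
$$\Upsilon=|O'\psi|^2,\qquad g(x,v)=\Pr\big(|\sqrt{1-v}\,Z+\sqrt x\,e_1|^2>\chi^2_{p,1-\alpha}\big),\quad Z\sim N(0,I_p).$$
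Bentkus's bound, applied given $U$, yields
$$\Pr(\mathrm{JK}>\chi^2_{p,1-\alpha})=\mathbb E\,g(\gamma^2\Upsilon,\gamma^2)+O(n^{-1/2}).\tag{2}$$

The function $g$ increases in $x$, and $|g(x,v)-g(x,0)|\le Cv$ for $v\le1/4$. Let $f>0$ be the $\chi^2_{p+2}$ density at $\chi^2_{p,1-\alpha}$. The Poisson mixture formula for the noncentral chi-squared law gives
$$g(x,v)=\alpha+f\,(x-pv)+O(x^2+v^2),\qquad g(x,v)\ge\alpha+c'\min(x,1)-Cv.\tag{3}$$
Write $G=\Xi'U$, a standard Gaussian matrix. Then
$$\psi'HU=(\Xi'\psi)'G-m^{-1}\psi'U,\qquad m^{-1}U'\psi\to_pk\mu e_1.\tag{4}$$

*Case $k\ge p+2$.* Let $V=G'G$, so that $U'H'HU=V+o_p(1)$. Jointly with $G$, $\Xi'\psi$ converges in law to $\mu Ge_1+\sqrt{1-\mu^2}\,\xi$, with $\xi$ an independent standard normal vector. So $\Upsilon$ converges in law to
$$\Upsilon_\infty=\big|V^{-1/2}\{\mu(V-kI)e_1+\sqrt{1-\mu^2}\,G'\xi\}\big|^2.$$
Since $\mathbb EV=kI$ and $\mathbb EV^{-1}=I/(k-p-1)$,
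$$\mathbb E\Upsilon_\infty=\mu^2\frac{k(p+1)}{k-p-1}+(1-\mu^2)p>p.$$
Fix $y$ with $\mathbb E\min(\Upsilon_\infty,y)>p$. The law of $\Upsilon$ does not involve $\gamma$. Replacing $\Upsilon$ by $\min(\Upsilon,y)$ in (2) and using the expansion in (3) proves the claim.

*Case $k\in\{p,p+1\}$.* Regress the first column of $G$ on the others, with coefficient vector $\hat b$, and let $a=(1,-\hat b')'$. Then $|Ga|^2\sim\chi^2_{k-p+1}$ independently of $a$. For a suitable constant $C_2$ and all $x\le1$,
$$\Pr(|Ga|\le x,\ |a|\le C_2)\ge c'x^{k-p+1}.$$
If $x\ge n^{-1/2}$, then outside an event of probability $Ce^{-c'/x}$,
$$|\Xi'\psi|\le x^{-1/2},\qquad|m^{-1}U'\psi-k\mu e_1|\le1/(4C_2),\qquad\|U\|\le2\sqrt n.$$
For small $x$, these inequalities and (4) give $|\psi'HUa|\ge1/4$ and $|HUa|\le Cx$. Since $\Upsilon\ge(\psi'HUa)^2/|HUa|^2$, there is a constant $y_0$ such that
$$\Pr(\Upsilon>y)\ge c'y^{-(k-p+1)/2}\qquad\text{for }y_0\le y\le c'n.$$
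For $n^{-1/2}\le\gamma\le\gamma_0$ it follows that
$$\mathbb E\min(\gamma^2\Upsilon,1)=\gamma^2\int_0^{\gamma^{-2}}\Pr(\Upsilon>y)\,dy\ge c'\omega_{k-p}(\gamma).$$
Because $\gamma^2=o(\omega_{k-p}(\gamma))$, the claim follows from (2) and (3). For $\gamma<n^{-1/2}$ it follows from the same two displays after enlarging $C_1$.

### B.2. Part (ii)

Now let the $\varepsilon_i$ be fair signs independent of $U$, so the slope error is zero.

*Case $p=1$.* Take $n$ even, $H=P-m^{-1}I$ and $\Pi_i=\tau$ for a constant $\tau\ge1$. Assumption 2 holds as in B.1. The event $\sum_i\varepsilon_i=0$ has probability at least $c'n^{-1/2}$. On it, the numerator equals $\varepsilon'HU$ and has conditional second moment at most $2\|H\|_F^2\le2k$. Also $|\widehat\Pi|\ge\tau\sqrt n/2$ with probability tending to one, independently of $\varepsilon$. Hence
$$\Pr\big(\sqrt{\mathrm{JK}}\le C/(\tau\sqrt n)\big)\ge c'n^{-1/2},$$
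with constants free of $\tau$. The corresponding $\chi^2_1$ probability is at most $C/(\tau\sqrt n)$. A large fixed $\tau$ gives the claim.

*Case $k=p$.* Let $m=\lfloor(n-2)/(2p)\rfloor$. Choose disjoint sets $I_1,\dots,I_p,J_1,\dots,J_p$ of size $m$ and two further indices $i_0,j_0$. Take $\Pi=0$ and
$$H=m^{-1}\sum_{l=1}^p\mathbf 1_{I_l}\mathbf 1_{J_l}'+\tau n^{-1/2}e_{i_0}e_{j_0}'.$$
Its nonzero singular values are $1$, repeated $p$ times, and $\tau n^{-1/2}$. Its rows and columns have norm $O(n^{-1/2})$. So Assumption 2 holds with a constant depending on $p$ and $\tau$.

Let $G$ have rows $m^{-1/2}\sum_{j\in J_l}u_j'$, let $T_l=m^{-1/2}\sum_{i\in I_l}\varepsilon_i$, and let $b=\tau n^{-1/2}\varepsilon_{i_0}(G')^{-1}u_{j_0}$. Then
$$\mathrm{JK}=(T+b)'(I+bb')^{-1}(T+b),$$
and $T$ is independent of $b$. Let $\mathrm{JK}^*$ be the same expression with a standard normal $T$. By Bentkus's bound the two distribution functions differ by at most $C_pn^{-1/2}$, whatever $\tau$ is.

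With $v=1/(1+|b|^2)$,
$$\mathbb E[e^{-\mathrm{JK}^*/2}\mid b]=2^{-(p-1)/2}(1+v)^{-1/2}\exp\Big\{-\frac{1-v}{2(1+v)}\Big\}.$$
The logarithmic derivative in $v$ is $(1-v)/\{2(1+v)^2\}$. The expression therefore increases strictly to its $\chi^2_p$ value $2^{-p/2}$ at $v=1$. By Cramer's rule, $b_1$ is $\tau n^{-1/2}$ times a standard Cauchy variable. For large $n$ this gives
$$2^{-p/2}-\mathbb Ee^{-\mathrm{JK}^*/2}\ge c'\Pr(|b|\ge1)\ge c'\tau n^{-1/2},$$
with $c'$ free of $\tau$. The left side is at most the Kolmogorov distance between $\mathrm{JK}^*$ and $\chi^2_p$. Choosing $\tau$ with $c'\tau>2C_p$ gives the claim.

### B.3. Part (iii)

Assumption 2 holds here after enlarging $c$. By (10) below, the rejection probability is within $Cn^{-1/2+\theta}$ of that of the Gaussian statistic $\mathrm{JK}_G$. When $\Pi=0$, that statistic is unchanged by a common invertible linear map of the $u_i$, so its law depends on the errors only through $\varrho$. The example of B.1 with $\gamma=\varrho/\mu$ has the same multiple correlation, and part (i) applies to it. ∎

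## Appendix C. Proof of Theorem 3

Divide $\varepsilon_i$ by its standard deviation and multiply row $i$ of $H$ by the same number, keeping $u_i$ and $s_\ell$ fixed. This leaves each $\varepsilon_i\widehat\Pi_i$ unchanged and affects the assumptions only through their constants. So assume $\mathbb E\varepsilon_i^2=1$. Put
$$L=n^{-1/2},\qquad s_*=\max_\ell s_\ell,\qquad A=Ls_*H,\qquad S=\operatorname{diag}(s_\ell/s_*),\qquad M=A\Pi S.$$
The scaled first stage is $X=M+AUS$. By Assumption 2, $\mathbb EX'X\succeq C^{-1}I$, and
$$A_{ii}=0,\qquad\|S\|\le1,\qquad|M'e_i|+|A'e_i|+|Ae_i|\le CL.\tag{5}$$

Let $N=X'\varepsilon$ and $D=X'\mathcal E^2X$, so that $\mathrm{JK}=N'D^{-1}N$. Let $(\tilde\varepsilon_i,\tilde u_i)$ be independent centered Gaussian vectors with the covariances of the $w_i$. Define $\tilde X=M+A\tilde US$, $\tilde N=\tilde X'\tilde\varepsilon$, $\tilde D=\tilde X'\tilde X$ and $\mathrm{JK}_G=\tilde N'\tilde D^{-1}\tilde N$. On pairs of a vector and a positive semidefinite matrix, use the metric
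$$\operatorname{dist}\big((N,D),(\tilde N,\tilde D)\big)=|N-\tilde N|+\sup_{|a|=1}\big|(a'Da)^{1/2}-(a'\tilde Da)^{1/2}\big|.$$

I repeatedly use a moment bound obtained by iterating Burkholder's inequality. If the $\xi_i$ are independent centered vectors with uniformly bounded moments of each order, then for $d\le3$ and $q\ge2$,
$$\Big\|\sum_{i_1,\dots,i_d\text{ distinct}}a_{i_1\dots i_d}\,\xi_{i_1l_1}\cdots\xi_{i_dl_d}\Big\|_q\le C_q\Big(\sum a_{i_1\dots i_d}^2\Big)^{1/2}.\tag{6}$$

The theorem rests on two lemmas. The first is proved in Appendix D.

**Lemma C.1 (Coupling).** *Under Assumption 1 and (5), for every $\theta>0$ the pairs $(N,D)$ and $(\tilde N,\tilde D)$ can be coupled so that their distance exceeds $n^{-1/2+\theta}$ with probability at most $C/n$.*

**Lemma C.2 (Weighted Anticoncentration).** *Let $k\ge p$, let $\underline\sigma=\sigma_p(\tilde X)$, and let $Z\ge0$ be a polynomial in $\tilde U$ of bounded degree. For all $x>0$,*
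$$\mathbb E[Z\,\mathbf 1\{\underline\sigma\le x\}]\le Cx^{k-p+1}\,\mathbb EZ.$$

*Proof.* Gaussian hypercontractivity gives $\mathbb E[ZZ']\le C\,\mathbb EZ\,\mathbb EZ'$ for any two such polynomials.

Fix a unit vector $a$ and let $V=\tilde Xa$. Its covariance lies between constant multiples of $|Sa|^2AA'$. Let its eigenvalues be $\lambda_j$, with sum $v\in(0,C]$. By Assumption 2, $\sum_{j\ge k}\lambda_j\ge2k\lambda_*$ with $\lambda_*=c'v$. I first show that
$$\mathbb E[Z\,\mathbf 1\{|V|\le x\}]\le C(x^2/v)^{k/2}\,\mathbb EZ.\tag{7}$$

Suppose $\lambda_k\ge\lambda_*$. The event confines the vector $\xi$ of the first $k$ standardized principal components to a ball of radius $x/\sqrt{\lambda_*}$. The function $\mathbb E[Z\mid\xi]$ is a nonnegative polynomial of bounded degree in $k$ variables. By equivalence of norms in finite dimensions, its product with the density of $\xi$ is at most $C\,\mathbb EZ$. This gives (7).

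Suppose instead that $\lambda_k<\lambda_*$. Concavity of the logarithm gives
$$\Pr(|V|\le x)\le\sqrt e\,\mathbb Ee^{-|V|^2/(2x^2)}\le\sqrt e\prod_{j\ge k}(1+\lambda_j/x^2)^{-1/2}\le\sqrt e\,(1+\lambda_*/x^2)^{-k},$$
and (7) follows from the Cauchy–Schwarz inequality.

Next I remove $v$ from (7). Recall that $\mathbb E|V|^2\ge C^{-1}$. If $v\ge\mathbb E|V|^2/2$ there is nothing to do. Otherwise $|\mathbb EV|\ge2c'$, and for $x\le c'$ the event forces $|V-\mathbb EV|\ge c'$. Applying (7) to $Z|V-\mathbb EV|^{2k}$, whose mean is at most $Cv^k\mathbb EZ$, then cancels the factor $v^{-k/2}$. Larger $x$ are trivial. In all cases the left side of (7) is at most $Cx^k\mathbb EZ$.

Finally, let $\underline\sigma\le x\le1$. Then $|\tilde Xa|\le2x$ for every unit $a$ within $x/(1+\|\tilde X\|)$ of a minimizer. Integrating over the unit sphere,
$$\mathbf 1\{\underline\sigma\le x\}\le Cx^{1-p}(1+\|\tilde X\|_F^2)^p\int\mathbf 1\{|\tilde Xa|\le2x\}\,da.$$
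Multiply by $Z$, take expectations, and apply the bound for fixed $a$, using $\mathbb E\|\tilde X\|_F^2\le C$. ∎

*Proof of Theorem 3.* Write $\tilde\varepsilon_i=\mu_i+\xi_i$, where $\mu_i=b_i'\tilde u_i$ and $\xi_i$ is independent of $\tilde U$. Then $|b_i|\le C|\tilde\rho_i-\rho_i|$ and $\operatorname{Var}\xi_i\ge\max(C^{-1},1-C|b_i|^2)$.

Given $\tilde U$, the vector $T=\tilde D^{-1/2}\tilde N$ is normal, with covariance between $C^{-1}I$ and $I$. Its squared mean and the distance of its covariance from $I$ are both at most $CZ/\underline\sigma^2$, where
$$Z=|\tilde X'\mu|^2+\sum_i|b_i|^2|\tilde X'e_i|^2.$$
Because $A_{ii}=0$, (5) and (6) give $\mathbb EZ\le C\gamma^2$.

The standard normal measure of a centered ball, viewed as a function of a shift, is even and has a Hessian bounded uniformly in the radius. A change of covariance moves a normal law by a proportional amount in total variation. So the conditional Kolmogorov distance $\Delta$ between $|T|^2=\mathrm{JK}_G$ and $\chi^2_p$ is at most $C\min(1,Z/\underline\sigma^2)$. With $j=k-p$, Lemma C.2 gives
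$$\mathbb E\Delta\le C\Pr(\underline\sigma\le\gamma)+C\,\mathbb E[Z\underline\sigma^{-2};\underline\sigma>\gamma]\le C\gamma^{j+1}+C\gamma^2\Big(1+\int_\gamma^1x^{j-2}dx\Big)\le C\omega_j(\gamma).\tag{8}$$

Now suppose the two pairs are within distance $\eta$ and $\underline\sigma\ge4\eta$. Then $D$ is invertible, and $\sqrt{\mathrm{JK}}=\max_{|a|=1}a'N/(a'Da)^{1/2}$ differs from $|T|$ by at most $2(1+|T|)\eta/\underline\sigma$. Hence
$$\big|\log(1+\sqrt{\mathrm{JK}})-\log(1+|T|)\big|\le4\eta/\underline\sigma.\tag{9}$$
The variable $\log(1+\chi_p)$ has a bounded density, and $\underline\sigma$ is a function of $\tilde U$. Conditioning on $\tilde U$ therefore gives
$$\sup_a|\Pr(\mathrm{JK}\le a)-F_p(a)|\le\mathbb E\Delta+C\,\mathbb E\min(1,\eta/\underline\sigma)+\Pr(\operatorname{dist}>\eta).$$
By Lemma C.2, the middle term is at most $C\eta\log(2+1/\eta)$. Lemma C.1, applied with $\theta/2$, and (8) prove part (i).

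The conditional density of $T$ is bounded, so the same use of (9) shows that for each fixed $a$,
$$|\Pr(\mathrm{JK}\le a)-\Pr(\mathrm{JK}_G\le a)|\le C_an^{-1/2+\theta}.\tag{10}$$

For part (ii), the pair computed with the estimated slope is within distance $\sqrt p\,(\Delta_N+\Delta_D^{1/2})$ of the pair computed with the true slope. Glue their joint law to the coupling of Lemma C.1, and repeat the argument with $\gamma=0$ and $\eta=n^{-1/2+\theta/2}+\sqrt p\,t$. ∎

## Appendix D. Joint Gaussian Approximation of the Numerator and Denominator

This appendix proves Lemma C.1. Fix $\theta\in(0,1/10)$ and let $n$ be large. It suffices to obtain the distance $n^{4\theta}L$. Call an event *negligible* if its probability is $O(n^{-\infty})$, meaning smaller than every power of $n$. By Markov's inequality, a variable with $\|Z\|_q\le C_qx$ for all $q$ exceeds $n^{\theta/4}x$ only on a negligible event.

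### D.1. Splitting the Hat Matrix

Raise every singular value of $A$ below $n^{-2}$ to $n^{-2}$. Off a negligible event this moves both pairs by at most $L$. From now on $A$ and $X$ denote the modified objects and $X^0$ the original first stage. Condition (5) still holds, except that now $|A_{ii}|\le n^{-2}$.

Let $J=\lceil n^\theta\rceil$. The singular values lie in $[n^{-2},C]$, so they can halve only $O(\log n)$ times. Hence some $0\le K\le CJ\log n$ satisfies $\sigma_{K+J}(A)\ge\sigma_{K+1}(A)/2$. Write $A=A_1+B$, where $A_1$ consists of the first $K$ singular components. The rows and columns of both parts have norm at most $CL$. With $\delta_1=\|B\|_F$ and $\delta_2=\|B'B\|_F$,
$$\|B\|\le2\delta_1J^{-1/2},\qquad\|B'B\|\le4\delta_2J^{-1/2}.$$

Let $\Lambda_0$ project on the span of the columns of $A_1$ and $M$. Let $\Lambda_1$ project on the span of the columns of $A_1'$ and $B'M$, which is the range of $A'\Lambda_0$. Both projections have rank at most $K+p$. Since $B'A_1=0$ and $BA_1'=0$, the matrices $\Lambda_0B$ and $\Lambda_1B'$ have rank at most $p$. Define
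$$G_1=(I-\Lambda_0)BU/\delta_1,\qquad G_2=(I-\Lambda_1)B'BU/\delta_2.$$

Each has the form $\Gamma U$ with $\|\Gamma\|_F^2=1-O(1/J)$ and $\|\Gamma\|=O(J^{-1/2})$. By (6), $U'\Gamma'\Gamma U$ is within $C_q\|\Gamma'\Gamma\|_F=O(J^{-1/2})$ of its mean in $L^q$. So for some constant $c_0>0$, the event $\mathcal G$ that $G_1'G_1$ and $G_2'G_2$ have all eigenvalues in $[c_0,1/c_0]$ has negligible complement. On $\mathcal G$,
$$|Xa|^2=|\Lambda_0Xa|^2+\delta_1^2|G_1Sa|^2\ge c_0\delta_1^2|Sa|^2.\tag{11}$$

### D.2. Removing the Squared Errors

Let $\Theta=\mathcal E^2-I$. Let $B^d$ and $B^o$ be the diagonal and off-diagonal parts of $(I-\Lambda_0)A$. Then
$$X=\Lambda_0X+B^oUS+B^dUS,\qquad\|B^o\|_F\le\delta_1,\qquad|B^d_{ii}|\le n^{-2}+CL|\Lambda_0e_i|.$$
For a unit vector $a$,
$$|a'X'\Theta X^0a|\le|Xa|\,\|\Lambda_0\Theta X^0\|+|Sa|\,\|U'B^{o\prime}\Theta X^0\|+|X^0a|\,\|\Theta B^dU\|.$$

If $f_i$ and $f_i^*$ are affine in $(u_j)_{j\ne i}$, expanding the product and applying (6) to each centered term gives
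$$\Big\|\sum_i(\varepsilon_i^2-1)f_if_i^*\Big\|_q\le C_q\Big(\sum_i\mathbb Ef_i^2\,\mathbb Ef_i^{*2}\Big)^{1/2}.$$
So the first two matrix norms are of order $\sqrt{K+p}\,L$ and $\delta_1L$ in every $L^q$. The third is of order $\|B^d\|_F\le C\sqrt{K+p}\,L$. Off a negligible event we also have $(1+\|\Theta\|)\|X-X^0\|\le L$. With (11), this gives $|a'X'\Theta Xa|\le n^\theta L(|Xa|+L)$ for all unit $a$. Treating $|Xa|\ge n^\theta L$ and $|Xa|<n^\theta L$ separately,
$$\operatorname{dist}\big((N,D),(N,X'X)\big)\le2n^\theta L.\tag{12}$$

### D.3. Integration by Parts

Let $w$ be the matrix with rows $w_i'$ and $g$ an independent Gaussian analog. Put $W(s)=\sqrt{1-s}\,w+\sqrt s\,g$ for $s\in[n^{-4},1]$. For $t\in[0,1]$, let $W^{i,t}$ be $W(s)$ with $w_i$ replaced by $tw_i$.

In this subsection $(\varepsilon,U)$ denotes the columns of $W=W^{i,t}$, and all bounds are uniform in $(s,i,t)$. The complement of $\mathcal G$ is still negligible, since one row contributes $O(1/J)$ to $\mathbb EG_1'G_1$ and $\mathbb EG_2'G_2$.

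*A calculus of sizes.* For a function $Z(w,g)$ with values in a Euclidean space, write $Z=\mathcal O(x)$ if, for all $j\ge0$ and $q<\infty$, the Frobenius norm of $\nabla_g^jZ$ has $L^q$ norm at most $C_{j,q}x$. Four rules apply.

- For nonrandom $\Gamma$, $\Gamma W=\mathcal O(\|\Gamma\|_F)$, by (6).
- Sizes multiply under matrix and inner products, by the Leibniz rule and Hölder's inequality.
- A fixed smooth, compactly supported function of an $\mathcal O(1)$ argument of bounded dimension is $\mathcal O(1)$.
- If a vector field $v$ is $\mathcal O(x)$, so is $\nabla^*v=\langle\Omega^{-1}g,v\rangle-\operatorname{div}_gv$, where $\Omega$ is the covariance of $g$.

The last rule is Meyer's inequality applied given $w$: the Gaussian divergence is bounded from the Sobolev space $\mathbb D^{j+1,q}$ to $\mathbb D^{j,q}$ for $1<q<\infty$, with a dimension-free constant (Nualart, 2006, Proposition 1.5.7). It applies here because $\Omega$ and $\Omega^{-1}$ are bounded.

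*Coordinates.* Let
$$Q(W)=(Q_1,Q_2)=(U'B'\varepsilon/\delta_1,\ U'B'BU/\delta_2),$$
which consists of a $p$-vector and a symmetric $p\times p$ matrix. For free arguments $Q$ and $V=(V_0,V_1)\in\mathbb R^n\times\mathbb R^{n\times p}$, define
$$\Phi(V,Q)=\Big((M+A_1V_1S)'V_0+\delta_1SQ_1,\ \ \Lambda_0(M+AV_1S),\ \ \frac{\delta_2Q_2-V_1'B'\Lambda_0BV_1}{\delta_1}\Big).$$
This depends on $V$ only through $(\Lambda_0V_0,\Lambda_1V_1)$, and
$$Y(W):=\Phi(W,Q(W))=(X'\varepsilon,\ \Lambda_0X,\ \delta_1G_1'G_1).$$

Let $e,e',e''$ denote coordinate directions in row $i$ of $W$, and let $\mathsf D_e$ be the derivative in $V$ along $e$. Let $\nu$ index orthonormal coordinates of $Q$, with derivatives $\mathsf D_\nu$. Set $b_\nu=\delta_1$ for the coordinates of $Q_1$ and $b_\nu=\delta_2/\delta_1$ for those of $Q_2$. Put
$$\kappa_i=L+|\Lambda_0e_i|+|\Lambda_1e_i|+\frac{|Be_i|+|B'e_i|}{\delta_1}+\frac{|B'Be_i|}{\delta_2},\qquad\text{so that}\qquad\sum_i\kappa_i^2\le C(K+1).$$
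Direct differentiation gives
$$\mathsf D_e\Phi=\mathcal O(L),\quad|\mathsf D_\nu\Phi|\le b_\nu,\quad\partial_eQ_\nu=\mathcal O(\min\{\kappa_i,L/b_\nu\}),\quad b_\nu|\partial_e\partial_{e'}Q_\nu|\le CL\kappa_i.\tag{13}$$
The first and third bounds use $\|B\|\le\delta_1$. In the last, the left side is at most $|B_{ii}|+2|Be_i|^2/\delta_1$, and $|B_{ii}|\le n^{-2}+|\Lambda_0e_i||A_1e_i|$.

**Lemma D.1.** *Let $\chi(V,Q)$ be smooth and depend on $V$ only through $(\Lambda_0V_0,\Lambda_1V_1)$. Suppose $\chi$ and its gradient are bounded by $n^C(1+\|V\|)^C$, and let $Z=\mathcal O(x)$ be scalar with $x\le n^C$. Evaluating at $(W,Q(W))$,*
$$\mathbb E[Z\,\mathsf D\chi]=\mathbb E[Z^*\chi]+O(n^{-\infty}),$$
*where $Z^*=\mathcal O(xs^{-1/2})$ if $\mathsf D=\mathsf D_\nu$, and $Z^*=\mathcal O(x\kappa_is^{-1/2})$ if $\mathsf D=\mathsf D_e$.*

*Proof.* I construct a field $v$ with $\partial_v[\chi(W,Q(W))]=\mathsf D\chi$ on $\mathcal G$. Let $\iota$ be smooth, compactly supported, and equal to matrix inversion on symmetric matrices with spectrum in $[c_0,1/c_0]$. Let $E_\nu$ be the basis element for coordinate $\nu$.

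- For a coordinate of $Q_1$, take $v_\nu=(G_1\iota(G_1'G_1)E_\nu,\,0)$.
- For a coordinate of $Q_2$, start from $v^0=(0,\,\tfrac12G_2\iota(G_2'G_2)E_\nu)$. Subtract $\sum_{\nu'}(\partial_{v^0}Q_{\nu'})v_{\nu'}$, summed over the coordinates of $Q_1$, and call the result $v_\nu$.
- For $\mathsf D_e$, let $e^0$ be $e$ with its two blocks projected by $\Lambda_0$ and $\Lambda_1$. Take $v_e=e^0-\sum_\nu(\partial_{e^0}Q_\nu)v_\nu$, summed over all coordinates.

On $\mathcal G$, the field $v_\nu$ moves $Q_\nu$ at unit speed and fixes the other coordinates of $Q$ and both projections of $W$. The field $v_e$ moves the projections as $e$ does and fixes $Q$. Since $G_1$, $G_2$ and $\nabla_WQ$ are $\mathcal O(1)$, we have $v_\nu=\mathcal O(1)$ and $v_e=\mathcal O(\kappa_i)$.

The complement of $\mathcal G$ contributes $O(n^{-\infty})$. Gaussian integration by parts in $g$ now gives the claim with $Z^*=s^{-1/2}\nabla^*(Zv)$. ∎

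### D.4. Interpolation

For a symmetric matrix, let $[\,\cdot\,]$ raise all eigenvalues below $c_0$ to $c_0$. Define
$$\pi(Y_1,Y_2,Y_3)=\big(Y_1,\ Y_2'Y_2+\delta_1^2S[Y_3/\delta_1]S\big).$$
The map $[\,\cdot\,]^{1/2}$ is Lipschitz in the Frobenius norm, so $\pi$ is $C$-Lipschitz into the metric $\operatorname{dist}$. By (11), $\pi(Y(W))=(X'\varepsilon,X'X)$ on $\mathcal G$.

Fix a nonempty closed set $\mathcal A$ of pairs. Convolve $\operatorname{dist}(\pi(\cdot),\mathcal A)$ with a Gaussian kernel of standard deviation $n^{-2}$ and call the result $\psi$. It is within $L$ of the original function, its gradient is bounded by $C$, and its second and third derivatives are bounded by $n^C$. With $\eta=n^\theta L$ and $\varphi(x)=1/(1+e^x)$, set
$$\Psi_\tau=\varphi\big((\psi\circ\Phi-\tau)/\eta\big),\qquad f_\tau(W)=\Psi_\tau(W,Q(W)),\qquad\dot f_\tau=\partial_\tau f_\tau\in[0,1/\eta].$$
The key estimate is that, uniformly in $\tau$, $\mathcal A$ and $s\in[n^{-4},1)$,
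$$\big|\partial_s\mathbb Ef_\tau(W(s))\big|\le\frac{n^{3\theta}L}{s}\,\mathbb E\dot f_\tau(W(s))+O(n^{-\infty}).\tag{14}$$

To prove it, write the derivative as $\frac12\sum_i\mathbb E[\nabla_if_\tau\cdot(g_i/\sqrt s-w_i/\sqrt{1-s})]$, where $\nabla_i$ is the gradient in row $i$. Integrate by parts in $g_i$ and expand both terms in $w_i$ around zero. The terms of first and second order cancel, because $w_i$ is centered and has the covariance of $g_i$. For each $i$ there remain boundedly many integrals over $t\in[0,1]$, with bounded weights, of
$$\mathbb E[Z_0\,\partial_e\partial_{e'}\partial_{e''}f_\tau(W^{i,t})].$$
Here $Z_0$ is a monomial in $w_i$ of degree one or three, and so is $\mathcal O(1)$.

By the chain rule, $\partial_e=\mathsf D_e+\sum_\nu(\partial_eQ_\nu)\mathsf D_\nu$. Since $Q$ is quadratic, each third derivative is a sum of boundedly many terms of the two forms
$$Z_1Z_2Z_3\,\mathsf D^1\mathsf D^2\mathsf D^3\Psi_\tau\qquad\text{and}\qquad Z_1(\partial_e\partial_{e'}Q_\nu)\,\mathsf D^1\mathsf D_\nu\Psi_\tau.$$
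Each pair $(Z_j,\mathsf D^j)$ is of the type $(1,\mathsf D_e)$ or $(\partial_eQ_\nu,\mathsf D_\nu)$.

Apply Lemma D.1 twice to the first form and once to the second. By (13), each pair removed contributes a factor $\kappa_is^{-1/2}$. What is left is an expectation $\mathbb E[Z\,\mathsf D\Psi_\tau]$ with a single derivative. We have $|\mathsf D\Psi_\tau|\le C\dot f_\tau|\mathsf D\Phi|$, and (13) gives, for both forms,
$$\big\||Z|\,|\mathsf D\Phi|\big\|_q\le C_qL\kappa_i^2/s.$$
Each term is therefore at most $n^\theta L\kappa_i^2s^{-1}\mathbb E\dot f_\tau(W^{i,t})+O(n^{-\infty})$ in absolute value.

By (13), $\partial_eY=\mathcal O(L)$. Integrating over $t$ shows that the values of $\psi\circ Y$ at $W^{i,t}$ and $W(s)$ differ by at most $\eta$ off a negligible event. Since $|\varphi'(x+h)|\le e^{|h|}|\varphi'(x)|$,
$$\mathbb E\dot f_\tau(W^{i,t})\le3\,\mathbb E\dot f_\tau(W(s))+O(n^{-\infty}).$$
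Summing over $i$ and using $K\le Cn^\theta\log n$ proves (14).

Now let the threshold move with $s$:
$$\tau(s)=\eta\log n+n^{3\theta}L\log(n^4s).$$
Its derivative is $n^{3\theta}L/s$, so (14) gives $\frac d{ds}\mathbb Ef_{\tau(s)}(W(s))\ge-O(n^{-\infty})$.

It remains to evaluate the two endpoints. At $s=n^{-4}$, $\|W(s)-w\|_F\le n^{-2}(\|w\|_F+\|g\|_F)$, and the derivative of $Y$ has norm at most $C(1+\|W\|)$. So off a negligible event, $\pi(Y(w))\in\mathcal A$ implies $f_{\tau(s)}(W(s))\ge1-C/n$. At $s=1$, $f_{\tau(1)}(g)\le C/n$ unless $\pi(Y(g))$ is within $\tau(1)+\eta\log n$ of $\mathcal A$.

Combine these facts with (12) and the initial modification of $A$. For the original pairs and every closed $\mathcal A$,
$$\Pr\big((N,D)\in\mathcal A\big)\le\Pr\big(\operatorname{dist}((\tilde N,\tilde D),\mathcal A)\le n^{4\theta}L\big)+C/n.$$
On a complete separable metric space, such an inequality for all closed sets implies a coupling under which the distance exceeds $n^{4\theta}L$ with probability at most $C/n$ (Strassen, 1965). This proves Lemma C.1. ∎
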